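# A Direct Proof of the Optimality of the Modified Bellman Update for Cooperative Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A robot that assists a person has to learn what she wants while the two of them act. Cooperative Inverse Reinforcement Learning (CIRL) models this as a game with a shared reward that only the human knows. Malik et al. (2018) gave a modified Bellman update for these games and showed that value iteration with it is optimal. Their argument rests on a reduction of the game to a POMDP and on the correctness of POMDP value iteration. We give a proof that needs neither. It consists of one inequality, which holds along the play of any pair of policies and is tight for the pair that the algorithm computes. The same inequality justifies the algorithm's pruning step, which the original argument does not discuss.

## 1. Introduction

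The *value alignment* problem asks how a robot can serve an objective that its user cannot write down. In CIRL (Hadfield-Menell et al., 2016), a human **H** and a robot **R** act in the same world and earn the same reward, but only **H** knows the reward parameter $\theta$.

Consider the cooking task of Malik et al. (2018). **H** wants either a sandwich or soup, and **R** must work out which from the ingredients she prepares. Her actions both advance the meal and signal the recipe, so the two policies have to be chosen together.

One way to choose them is to solve a POMDP whose actions include a decision rule $\Theta\to\mathcal A^H$ for the human. There are exponentially many such rules. Malik et al. observed that they need not be enumerated: once the robot's plan is fixed, the human can simply maximize her Q-value. Their main theorem (their Theorem 1) says that value iteration remains optimal after this change. We contribute the following.

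**1. A Direct Proof.** We derive the theorem from the definition of the game, with one displayed inequality and a telescoping sum. No auxiliary decision process is built and no earlier theorem is invoked.

**2. Full Coverage.** The proof compares the algorithm with all randomized, history-dependent policy pairs. It allows stochastic transitions and every pruning rule that preserves the value function.

## 2. Background

### 2.1 POMDPs

From POMDPs we borrow only vocabulary (Smallwood & Sondik, 1973; Kaelbling et al., 1998). A *conditional plan* $\sigma=(a,v)$ says to take action $a$, receive an observation $z$, and continue with the shorter plan $v(z)$. Value iteration attaches to each plan a vector $\alpha_\sigma$ indexed by states. A *belief* $b$ is a probability distribution on states.

A *pruning* of a finite set $C$ of plans is a nonempty subset $\Gamma\subseteq C$ such that

$$
\max_{\sigma\in\Gamma} b\cdot\alpha_\sigma=\max_{\sigma\in C} b\cdot\alpha_\sigma\qquad\text{for every belief } b. \tag{P}
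$$

Keeping every plan satisfies (P). So do removing pointwise dominated vectors and the usual pruning by linear programs.

### 2.2 Cooperative Inverse Reinforcement Learning

A game has finite sets $X$ of world states, $\Theta$ of reward parameters, and $\mathcal A^H,\mathcal A^R$ of actions. A *state* is a pair $s=(x,\theta)\in S=X\times\Theta$. Play begins at a known world state $x_0$, with $\theta$ drawn from a prior and fixed thereafter. We write $b_0$ for the law of $s_0$. (If $x_0$ is random, both players see it, and we condition on it.)

At each time $t=0,\dots,N-1$, the players choose actions $a^H_t,a^R_t$ and receive the reward $r_t=r(s_t,a^H_t,a^R_t)$. The next world state is then drawn from $T(x_t,a^H_t,a^R_t,\cdot)$. Given a discount $\gamma\in[0,1]$ and a terminal reward $g$, possibly zero, the *value* of a policy pair is

$$
\mathbb E\Big[\sum_{t=0}^{N-1}\gamma^t r_t+\gamma^N g(s_N)\Big].
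$$

**H** sees $\theta$ and the whole past. **R** remembers its own actions, and after step $t$ it observes

$$
z_{t+1}=o(a^H_t,x_{t+1})\in Z .
$$

In CIRL, $o$ is the identity. We allow any map $o$ into a finite set $Z$, because this also covers the form in which Malik et al. print their update (Section 3.3). A policy may randomize and may use everything its player has seen.

## 3. The Modified Bellman Update

### 3.1 Value Iteration

Let $\Gamma_N$ contain only the empty plan, whose vector is $g$. For $t=N-1,\dots,0$, the *candidates* at time $t$ are all plans $\sigma=(a^R,v)$ with $a^R\in\mathcal A^R$ and $v:Z\to\Gamma_{t+1}$. For each candidate and each $s=(x,\theta)$, set

$$
Q(s,a^H,\sigma)=r(s,a^H,a^R)+\gamma\sum_{x'\in X}T(x,a^H,a^R,x')\,\alpha_{v(o(a^H,x'))}(x',\theta), \tag{1}
$$

$$
\alpha_\sigma(s)=\max_{a^H\in\mathcal A^H}Q(s,a^H,\sigma). \tag{2}
$$

Let $\Gamma_t$ be any pruning of the candidates. At the end, return a plan $\sigma^*\in\Gamma_0$ that maximizes $b_0\cdot\alpha_\sigma$.

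This plan defines the *computed pair* of policies. **R** follows $\sigma^*$. **H** sees everything that **R** sees, so she knows its current plan, and she takes an action attaining the maximum in (2).

### 3.2 Optimality and Cost

**Theorem 1.** *In every CIRL game, and for every choice of prunings, the computed pair has value $b_0\cdot\alpha_{\sigma^*}$, and no policy pair has a larger value.*

The proofs are in Appendix A. The idea is to watch an arbitrary pair play and to ask, at each moment, which surviving plan looks best given the robot's observations. The robot's actual action, followed by the plans that will look best one step later, is itself a candidate. By (2) and (P), neither the human's choice nor the robot's can then do better than the current plan promises.

For completeness we also record the count behind the exponential saving, which is Theorem 2 of Malik et al. In the *reduced POMDP* of Hadfield-Menell et al. (2016), an action is a robot action together with a decision rule $\Theta\to\mathcal A^H$.

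**Theorem 2.** *From the same set of continuation plans, the modified update generates fewer candidates than the standard update on the reduced POMDP, by a factor of exactly $|\mathcal A^H|^{|\Theta|}$. Each of its vectors has $|S|$ entries and takes $O(|S|\,|X|\,|\mathcal A^H|)$ operations to compute.*

### 3.3 Scope of the Theorem

**Observations.** With $r(s,a^H,a^R)=R(s)$ and $o(a^H,x')=a^H$, equations (1) and (2) are exactly Eq. 3 of Malik et al. When transitions are deterministic, as in the cooking task, **R** can reconstruct the world state from the actions. This choice of $o$ then gives the CIRL game itself.

When transitions are stochastic, the printed update is optimal for a robot that sees only the human's actions. A robot that also sees the world state needs plans that branch on it. For example, suppose the first transition tosses a fair coin and the robot is then paid 1 for naming the outcome. The optimal value is 1, while plans that branch only on $a^H$ earn $1/2$. Theorem 1 covers both observation models.

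**Infinite parameter spaces.** The proof does not use the finiteness of $\Theta$. It applies unchanged when $r$ and $g$ are bounded and measurable, with $b\cdot\alpha$ read as an integral.

**Infinite horizons.** Suppose that $\gamma<1$ and that rewards lie in an interval of length $D$. The rewards from time $N$ onward change the comparison between two pairs by at most $\gamma^N D/(1-\gamma)$. So the pair computed with $g=0$, continued arbitrarily, is within that amount of optimal.

## 4. Related Work

**Value Alignment.** The algorithm, both theorems, and the insight that the informed player can maximize state by state are due to Malik et al. (2018). The reduced POMDP comes from Hadfield-Menell et al. (2016), who use the coordinator construction of Nayyar et al. (2013). Fisac et al. (2017) give a Bellman equation over beliefs for a noisily rational human. Lazarski & Fisac (2026) identify a class of games that one round of best responses solves.

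**POMDP Algorithms.** Choosing the best continuation plan separately for each observation is the classical backup of Smallwood & Sondik (1973). Summing a one-step inequality along a trajectory is the standard verification argument of dynamic programming (see Puterman, 1994). Our proof combines these two devices and applies them to the two-player game directly.

**Dec-POMDP Algorithms.** Hansen et al. (2004) prune dominated policy trees in general partially observable stochastic games. Xie et al. (2020) treat two-player teams with one-sided information sharing through an information-state MDP. Peralez et al. (2024) treat hierarchies of players and show that the players' decisions can be optimized one at a time. Their proof uses an occupancy-state reformulation and the piecewise linearity and convexity of its value function. These settings are more general than CIRL, where the human's full information lets us avoid any reformulation.

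## 5. Discussion

### 5.1 What Has Been Simplified

The original proof is a short paragraph, which argues that maximizing over the human's actions never discards an optimal one. To turn that observation into optimality in the game along the same route, one needs three further steps:

1. The reduced POMDP has the same optimal value as the game.
2. Standard value iteration solves that POMDP.
3. The modified recursion keeps pace with the standard one at every stage, even after pruning.

Our proof has somewhat more words than that paragraph, but it needs none of these steps. It uses no decision rules, no belief update formula and no structural result about value functions. Attainability, the upper bound and the safety of pruning all come from one line.

### 5.2 Pruning with Suboptimal Humans

The safety of pruning does need proof, because it can fail once the update is changed. Malik et al. also consider replacing the maximum in (2) by a Boltzmann average of the Q-values. Their Theorem 1 does not concern this variant, and for it even pointwise pruning can discard the best plan.

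Take a single $\theta$, with $N=2$, $\gamma=1$ and $r=0$. At time 0, **H** either stops, for terminal reward 0, or hands over to **R**. If she hands over, **R** chooses a terminal reward $-c$ with $c\in\{1,10\}$. The robot's action has no effect in any other state, so the one-step plan with $c=10$ is pointwise dominated and may be pruned.

A Boltzmann human with inverse temperature 1 hands over with probability $1/(1+e^c)$, so the value is $-c/(1+e^c)$. This is about $-0.27$ for $c=1$ and about $-0.0005$ for $c=10$. The dominated plan is the better one, because it deters the human's mistake. The step of our proof that fails here is $Q\le\alpha$, the only place where the upper bound uses the maximum in (2).

## Appendix A. Proofs

**Theorem 1.** *In every CIRL game, and for every choice of prunings, the computed pair has value $b_0\cdot\alpha_{\sigma^*}$, and no policy pair has a larger value.*

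*Proof.* Let any policy pair play. Tossing the players' coins in advance makes a randomized pair a mixture of deterministic ones, so we may assume the pair is deterministic. The robot's action at time $t$ is then a function $a^R(h_t)$ of its history $h_t=(z_1,\dots,z_t)$.

For each $h\in Z^t$, let $\sigma(h)$ be a plan $\sigma\in\Gamma_t$ that maximizes $\mathbb E[\alpha_\sigma(s_t)\mid h_t=h]$. If $h$ has probability zero, take any plan in $\Gamma_t$. For $t<N$, the plan

$$
\tau(h)=\big(a^R(h),\ z\mapsto\sigma(h,z)\big)
$$

is a candidate at time $t$. Writing $\sigma_t=\sigma(h_t)$ and $\tau_t=\tau(h_t)$, we have

$$
\mathbb E\big[r_t+\gamma\,\alpha_{\sigma_{t+1}}(s_{t+1})\big]
\;=\;\mathbb E\big[Q(s_t,a^H_t,\tau_t)\big]
\;\le\;\mathbb E\big[\alpha_{\tau_t}(s_t)\big]
\;\le\;\mathbb E\big[\alpha_{\sigma_t}(s_t)\big]. \tag{3}
$$

The equality is (1), obtained by averaging over $x_{t+1}$ given the play up to and including the actions at time $t$. The first inequality is (2). The second is (P), applied to the law of $s_t$ given $h_t$.

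Multiply (3) by $\gamma^t$ and sum over $t<N$. The sum telescopes, and $\alpha_{\sigma_N}=g$, so the pair's value is at most $b_0\cdot\alpha_{\sigma_0}=b_0\cdot\alpha_{\sigma^*}$.

For the computed pair, take both $\sigma_t$ and $\tau_t$ to be the robot's current plan. The equality in (3) holds as before. Both inequalities become equalities, since **H** attains the maximum in (2) and $\tau_t=\sigma_t$. The same sum shows that this pair has value exactly $b_0\cdot\alpha_{\sigma^*}$. ∎

**Theorem 2.** *From the same set of continuation plans, the modified update generates fewer candidates than the standard update on the reduced POMDP, by a factor of exactly $|\mathcal A^H|^{|\Theta|}$. Each of its vectors has $|S|$ entries and takes $O(|S|\,|X|\,|\mathcal A^H|)$ operations to compute.*

*Proof.* In both updates, a candidate is a first action together with a map from $Z$ to the continuation plans. There are $|\mathcal A^R|$ first actions in the modified update and $|\mathcal A^H|^{|\Theta|}|\mathcal A^R|$ in the standard one. By (1) and (2), each of the $|S|$ entries of a vector is a maximum of $|\mathcal A^H|$ sums with $O(|X|)$ terms each. ∎
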